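# The asymptotic price of finite delay in buffer-constrained bit allocation with independent random complexities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much distortion an encoder loses, relative to the allocation that is optimal in hindsight, when it sees only $N$ video units ahead and must keep a buffer of size $B$ from overflowing or underflowing. Rates are continuous and the channel rate is constant. The distortion-rate relations are translates of one smooth, strictly convex function of at most exponential growth. The translations are i.i.d. with a smooth, strongly log-concave density.

For fixed $B$ and $N\to\infty$, the least possible loss per video unit is asymptotic to an explicit constant times $N^{-5/2}\rho^N$, where $\rho<1$ is the principal eigenvalue of an integral operator. A hedged form of sliding-window coding attains the constant. Sliding-window coding with a fixed terminal buffer level attains the order but not the constant. For symmetric densities, ending each window with a full buffer multiplies the asymptotic loss by at least 2, and this factor tends to $\pi^2/4$ as $B$ grows. Jumping windows lose $\Theta(1/N)$.

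Keywords: delayed coding, bit allocation, buffer control, look-ahead, taut string

## 1 INTRODUCTION

A video encoder that delays its decisions can see difficult material coming and make room for it in the buffer. Allocation within a given window of video units is well understood, through trellis search [2], Lagrange multipliers [1], and fast methods for nested constraints [3, 4]. Lin and Chen [1] show that the optimal distortion-rate (D-R) slope is constant between *docker points*, at which the buffer is full or empty. They describe two ways to use a window, sliding and jumping, and they end each window with a full buffer. They do not ask how close either scheme comes to the best encoder with the same delay.

The two extremes of delay have been studied. Tse, Gallager and Tsitsiklis [5] analyze buffer control without look-ahead as the buffer grows. Lifshits and Setterqvist [6] treat a Brownian model both without look-ahead and with full knowledge of the future. In the latter case the solution is a taut string, whose renewal structure is described by Schertzer [7]. A finite, data-dependent horizon is also known to determine the current decision [1, 8].

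For a prescribed amount of look-ahead, the quantitative results we know concern other models. Li, Qu and Li [9] obtain exponential regret bounds when the costs are strongly convex in the state, whereas distortion depends only on increments of the buffer level. Spencer, Sudan and Xu [10] treat admission to a queue. Christou et al. [11] obtain exponential convergence for stochastic batching. For the present problem we know of no earlier determination of even the exponential rate.

In this paper we find the rate, the polynomial factor and the leading constant, for a fixed buffer and the i.i.d. model of Sec. 2. Loss arises only in the rare windows that can be crossed without a docker. The relevant ones have slopes in a range of order $N^{-1/2}$ and leave the current slope uncertain by an amount of order $N^{-2}$. These two scales produce the factor $N^{-5/2}$.

Three devices are borrowed. The windows of Sec. 3 are a form of the shortest-path funnel [12]. The clipped recursion used there appears in dynamic programming for total variation [4]. Charging each decision against the hindsight optimum from the current state is the compensated coupling of Vera and Banerjee [13].

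Sec. 2 sets up the model. Sec. 3 studies docker-free windows. Sec. 4 proves the lower bound, presents an algorithm that meets it, and evaluates the sliding and jumping schemes. Sec. 5 concludes.

## 2 PROBLEM FORMULATION

Video unit $t$ receives $b_t$ bits, and the channel removes $R$ bits per unit. The distortion of the unit is $f(u_t)$, where $u_t=b_t-R-\xi_t$ and $\xi_t$ is its complexity. Starting from a given $X_0\in[0,B]$, the buffer level must satisfy

$$X_t=X_{t-1}+\xi_t+u_t\in[0,B]. \tag{1}$$

Rates are real and their sign is not restricted. They are automatically nonnegative if $B\le R$. The D-R slope $f'(u_t)$ increases with $u_t$, so we call $u_t$ itself the *slope*. We assume the following throughout.

**(A1)** $f\in C^2(\mathbb R)$, $f''>0$, and $|f(u)|\le Ce^{C|u|}$.

**(A2)** The $\xi_t$ are i.i.d. with a positive $C^2$ density $p$ satisfying $(\ln p)''\le-c_0<0$.

An example is the high-resolution model $s_t^2\,2^{-2b_t/M}$ for units of $M$ samples with i.i.d. log-normal variances $s_t^2$. Positive constants $c,C$ may change from line to line and, until Sec. 4.4, may depend on $f,p,B$. By (1), every feasible allocation has

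$$|f(u_t)|\le Ce^{C|\xi_t|}, \tag{2}$$

and the right side is integrable.

Put $n=N+1$. An encoder has *delay $N$* if $u_{t+1}$ is a function of $\xi_1,\dots,\xi_{t+n}$. Let $\mathrm{OPT}_T$ be the minimum of $\sum_{t\le T}f(u_t)$ subject to (1), with all complexities known. The encoder's *loss* is

$$\Delta=\limsup_{T\to\infty}\frac1T\,E\Big[\sum_{t=1}^Tf(u_t)-\mathrm{OPT}_T\Big].$$

A *plan* is a feasible buffer path on a time interval that minimizes distortion for its two end levels. By convexity, a feasible path is a plan exactly when, at each interior time $s$,

$$X_s>0\Rightarrow u_s\le u_{s+1},\qquad X_s<B\Rightarrow u_s\ge u_{s+1}. \tag{3}$$

These are the uni-slope and slope-change properties of [1].

*Sliding-window coding with terminal level $z$* takes $u_{t+1}$ from the plan joining $(t,X_t)$ to $(t+n,z)$. The choice in [1] is $z=B$. *Jumping-window coding* executes the whole plan to $(t+n,B)$ before computing another.

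A *ray* of slope $\lambda$ is a path $Y_j=Y_{j-1}+\xi_j+\lambda$, not necessarily feasible. Its survival in $[0,W]$ is governed by the operator

$$Kg(x)=\int_0^Wp(y-x-\lambda)g(y)\,dy.$$

The kernel is continuous and positive. By Jentzsch's theorem [14], $K$ has a simple dominant eigenvalue $r(\lambda,W)\in(0,1)$, with positive right and left eigenfunctions $\phi,\psi$. Normalize them by $\int\psi=\int\phi\psi=1$, and extend $\phi$ to $\mathbb R$ by $\phi=K\phi/r$. After rescaling to $[0,1]$, perturbation theory for a simple eigenvalue [15] shows that $r$ is $C^2$ and that the eigenfunctions vary continuously with $(\lambda,W)$.

The *conditioned chain* on $[0,W]$ has transition density $p(y-x-\lambda)\phi(y)/(r\phi(x))$. Write $\hat E$ for its expectation. For any bounded path functional $F$,

$$E[F;\ Y_1,\dots,Y_k\in[0,W]]=r^k\phi(Y_0)\,\hat E[F/\phi(Y_k)]. \tag{4}$$

On compact sets of parameters and starting levels, the transition density lies between two positive constants. Hence the $k$-step density converges to $\phi\psi$ uniformly and geometrically.

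Consider the $k$-step density of a surviving ray from level 0 back to level 0. The increments sum to zero. By (A2) and Prékopa's theorem that marginals of log-concave functions are log-concave [16], this density is $e^{-kc_0\lambda^2/2}$ times a log-concave function of $\lambda$. Taking $k$th roots shows that $\ln r(\lambda,B)+c_0\lambda^2/2$ is concave. Thus $r(\cdot,B)$ has a unique maximizer $\lambda_0$, and

$$r(\lambda,B)\le\rho\,e^{-c_0(\lambda-\lambda_0)^2/2},\qquad \rho:=r(\lambda_0,B). \tag{5}$$

Unless other parameters are indicated, $\phi,\psi$ now refer to $(\lambda_0,B)$. We need four more quantities:

- $\kappa=f''(\lambda_0)$.
- $\gamma=-\partial_\lambda^2\ln r(\lambda_0,B)\ge c_0$.
- $q(y)\in(0,1)$ is the probability that a ray of slope $\lambda_0$ from level $y$ first leaves $[0,B]$ below 0.
- $\mu$ is the stationary law of $Z_j=\operatorname{clip}_{[0,B]}(Z_{j-1}+\xi_j+\lambda_0)$. Every initial law converges to $\mu$, since one large $\xi_j$ sends all levels to $B$.

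The results will be expressed through

$$e_n=n^{-5/2}\rho^n,\qquad \Gamma=\frac{2\kappa\sqrt{2\pi/\gamma}}{\phi(B)\psi(B)}\int\phi\,d\mu.$$

Shifting $\xi_t$ and $u_t$ by opposite constants, we take $\lambda_0=0$ from now on.

## 3 PROPERTIES OF DOCKER-FREE WINDOWS

LEMMA 3.1. **(The Ray Test)** *Let $X$ be a plan on $[t,k]$ and $Y$ a ray of slope $\lambda$. If $Y_t\le X_t$, $Y_j\ge0$ for $t<j<k$, and $Y_k\ge X_k$, then $u_{t+1}\le\lambda$. Likewise, if $Y_t\ge X_t$, $Y_j\le B$ for $t<j<k$, and $Y_k\le X_k$, then $u_{t+1}\ge\lambda$.*

*Proof.* In the first case, suppose $u_{t+1}>\lambda$. Then $X_{t+1}>Y_{t+1}$. While $X_j>Y_j\ge0$, the slope cannot decrease, by (3). Induction gives $X_k>Y_k$, a contradiction. The second case is symmetric. □

For a window of $L$ units starting at $(t,x)$, put $S_k=\xi_{t+1}+\dots+\xi_{t+k}$ and

$$\alpha=\max_{1\le k\le L}\frac{-x-S_k}{k},\qquad \beta=\min_{1\le k\le L}\frac{B-x-S_k}{k}. \tag{6}$$

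A ray from $(t,x)$ is feasible throughout the window exactly when its slope lies in $[\alpha,\beta]$. Call the window *open* if $\alpha\le\beta$, and *closed* otherwise. Thus a window is open when the docker-free condition of [1] holds for some terminal level.

LEMMA 3.2. **(The Open-Window Property)** *Consider the plans from $(t,x)$ that extend at least to time $t+L$. If the window is closed, they all have the same first slope. If it is open, their first slopes lie in $[\alpha,\beta]$, and the plan ending at $(t+L,z)$ starts with the point of $[\alpha,\beta]$ nearest to $\lambda_z=(z-x-S_L)/L$.*

*Proof.* Suppose two plans have first slopes $v<v'$. By Lemma 3.1, a ray from $(t,x)$ with slope in $(v,v')$ cannot first leave $[0,B]$ on either side within the window. So the window is open.

In an open window, every ray of slope greater than $\beta$ first leaves above $B$. Hence every first slope $v$ satisfies $v\le\beta$, and similarly $v\ge\alpha$.

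For the plan ending at $z$, the ray of slope $\max(\alpha,\lambda_z)$ stays nonnegative and ends at or above $z$. Thus $v\le\max(\alpha,\lambda_z)$. Symmetrically, $v\ge\min(\beta,\lambda_z)$. □

An encoder's buffer level depends on complexities inside its current window. To remove this dependence, we compare the level with a quantity determined by the past alone. Let $n$ be large, and set

$$m=\lceil(\ln n)^2\rceil,\qquad\theta=n^{-3/2},\qquad\eta=n^{-5/4}.$$

Fix $t\ge m$. Start from $Z_{t-m}=B$, iterate $Z_j=\operatorname{clip}_{[0,B]}(Z_{j-1}+\xi_j+\lambda)$, and write $Z(\lambda)$ for $Z_t$. This function is nondecreasing and $m$-Lipschitz. Say that a *reset* occurs if $\xi_s>B+1$ for some $s\in(t-m,t]$.

LEMMA 3.3. **(The Memory-Loss Property)** *Suppose a reset occurs, $|\lambda|\le1/2$, and $0\le\vartheta\le\theta$. Let a feasible path satisfy, for all $s\in(t-m,t]$,*

$$X_s>0\Rightarrow u_s\le u_{s+1}+\vartheta,\qquad X_s<B\Rightarrow u_s\ge u_{s+1}-\vartheta. \tag{7}$$

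*If $u_{t+1}\le\lambda+\vartheta$, then $X_t\le Z(\lambda)+m(m+1)\vartheta$. If $u_{t+1}\ge\lambda-\vartheta$, then $X_t\ge Z(\lambda)-m(m+1)\vartheta$.*

*Proof.* At a reset time $s$ we have $Z_s=B$ and $u_s<-1$.

For the first claim, take the maximal run of times in $(t-m,t]$, ending at $t$, on which $X_j>Z_j$. If it is empty we are done. It excludes $s$, so $X\le Z$ just before it. On the run, $X_j>0$, and (7) gives $u_j\le\lambda+(m+1)\vartheta$. Also $Z_j<B$, so $Z_j\ge Z_{j-1}+\xi_j+\lambda$. Thus $X-Z$ grows by at most $(m+1)\vartheta$ in each of at most $m$ steps.

For the second claim, take the corresponding run with $X_j<Z_j$. On it, $X_j<B$, so $u_j\ge\lambda-(m+1)\vartheta>-1$. This run therefore excludes $s$ too. Since $Z_j>0$ on it, $Z_j\le Z_{j-1}+\xi_j+\lambda$, and we sum as before. □

Let $\Lambda$ be the set of slopes of rays, with any starting level, that lie in $[-\eta,B+\eta]$ at times $t+1,\dots,t+n-m$. Let $\mathcal O$ be the event that some ray lies there at all times $t+1,\dots,t+n$. Let $G$ be the event that a reset occurs, $\Lambda\subseteq[-n^{-1/4},n^{-1/4}]$, and $\operatorname{diam}\Lambda\le\theta$. All estimates below are uniform in $t$.

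LEMMA 3.4. **(The Narrowness Property)** *For every fixed $C$,*

$$E\Big[\sup_{\lambda\in\Lambda}e^{C|\lambda|};\ \mathcal O\setminus G\Big]=o(e_n).$$

*Proof.* Round a ray's level at time $t+1$ to $n^{-1}\mathbb Z$ and its slope to $n^{-2}\mathbb Z$. A ray in $[-\eta,B+\eta]$ becomes a grid ray in $I=[-2/n,B+2/n]$. There are $O(n)$ initial levels to consider.

For $n/2\le L\le n$, a given grid ray of slope $\lambda$ stays in $I$ for $L$ times with probability at most

$$C\rho^Le^{-cn\lambda^2}. \tag{8}$$

For $\lambda$ in a compact set this follows from (4), (5) and the smoothness of $r$ in $W$. For large $|\lambda|$, the Gaussian tail bound implied by (A2) makes the survival probability of each step at most $\rho e^{-c\lambda^2}$.

Summing (8) over the grid, the event $\Lambda\not\subseteq[-n^{-1/4},n^{-1/4}]$ contributes at most $n^{O(1)}\rho^{n-m}e^{-c\sqrt n}=o(e_n)$. Outside this event the exponential weight is bounded.

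Next suppose two slopes in $\Lambda$ differ by more than $\theta$. The gap between their rays is affine in time. Its absolute value is therefore at least $cn^{-1/2}$ throughout the first quarter or the last quarter of the time range. The average of the two rays, once rounded, stays in $I$ and avoids a top layer of thickness $cn^{-1/2}$ during that quarter. The conditioned chain does this with probability at most $(1-cn^{-1/2})^{n/5}$. By (4) and a grid sum, the contribution is again $o(e_n)$.

Finally, (8) gives $P(\mathcal O)\le n^{O(1)}\rho^n$. The absence of a reset is independent of $\mathcal O$ and has probability at most $e^{-cm}$, which is smaller than every power of $1/n$. □

For $a\in\{-\eta,0,\eta\}$, let $J_a$ consist of those $|\lambda|\le n^{-1/4}$ for which the ray of slope $\lambda$ from $(t,Z(\lambda))$ lies in $[-a,B+a]$ at times $t+1,\dots,t+n$. This is a closed interval, possibly empty, contained in $\Lambda$. Let $\delta_a$ be its length and $y_a$ the terminal level of its lowest ray. Functions on $[0,B]$ are extended by their end values.

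THEOREM 3.5. **(The Window-Width Theorem)** *For continuous $g$ on $[0,B]$ and each of the three choices of $a$,*

$$\frac\kappa2\,E[\delta_a^2\,g(y_a);\,G]=\Big(\Gamma\int_0^Bg\psi+o(1)\Big)e_n.$$

*Proof.* Let $y(\lambda)$ be the terminal level of the ray of slope $\lambda$ from $(t,Z(\lambda))$. We first evaluate

$$Q(g)=2\int_{\mathbb R}\int_0^\infty E\big[g(y(\lambda));\ \lambda,\lambda+\varepsilon\in J_a\big]\,d\varepsilon\,d\lambda,$$

noting that $Q(1)=E\delta_a^2$.

Condition on the past. At time $t+k$ the two rays differ by $(k+\zeta)\varepsilon$, where $\zeta=(Z(\lambda+\varepsilon)-Z(\lambda))/\varepsilon\in[0,m]$. Both survive exactly when the lower ray survives and avoids every event

$$H_k=\{Y_{t+k}>B+a-(k+\zeta)\varepsilon\},\qquad 1\le k\le n.$$

Apply (4) to the lower ray with width $B+2a$, and substitute $\lambda=s/\sqrt n$ and $\varepsilon=s'/n^2$.

For fixed $s,s'$, the first two factors in (4) have simple limits. Since $na\to0$, we have $r(\lambda,B+2a)^n/\rho^n\to e^{-\gamma s^2/2}$. Since $|Z(\lambda)-Z(0)|\le m|\lambda|\to0$, the mean of the initial eigenfunction factor tends to $\int\phi\,d\mu$.

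For the last factor, expand $\prod_k(1-\mathbf 1_{H_k})$. Under the conditioned chain, each $H_k$ has conditional probability $O(1/n)$ given the earlier levels. The terms with $j$ indices therefore total at most $C^{j+1}/j!$. For fixed $j$, tuples with an index within $\sqrt n$ of another index, of 0, or of $n$ contribute $o(1)$. The other terms factorize asymptotically, because the transition densities converge uniformly. Moreover,

$$\sum_{k=1}^n(k+\zeta)\varepsilon\,\phi(B)\psi(B)\longrightarrow\tfrac12s'\phi(B)\psi(B).$$

Summing over $j$, the last factor tends to $e^{-s'\phi(B)\psi(B)/2}\int g\psi$, uniformly in the past.

To justify integration, note that the event is empty if $n\varepsilon>B+2a$. Otherwise the lower bound on the transition density bounds the probability of avoiding all $H_k$ by $\prod_k(1-ck\varepsilon)\le e^{-cs'/2}$. Together with (5), this bounds the integrand by $C\rho^ne^{-cs^2-cs'}$. Dominated convergence gives

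$$\frac{Q(g)}{e_n}\to2\sqrt{\frac{2\pi}\gamma}\cdot\frac{2}{\phi(B)\psi(B)}\int\phi\,d\mu\int g\psi=\frac{2\Gamma}\kappa\int g\psi.$$

Since $\delta_a\le2$, and $\delta_a>0$ implies $\mathcal O$, Lemma 3.4 lets us restrict to $G$ at a cost of $o(e_n)$. On $G$, every $\lambda\in J_a$ has $|y(\lambda)-y_a|\le(n+m)\theta=o(1)$. Uniform continuity of $g$ completes the proof. □

We also need the fate of a ray after the window.

LEMMA 3.6. **(The Exit Property)** *The function $q$ is continuous. Let $T\ge t+2n$. Consider a ray determined by $\xi_1,\dots,\xi_{t+n}$, with slope $o(1)$, whose level at time $t+n$ is in $[0,B]$ and within $o(1)$ of $y\in[0,B]$. Given these complexities, its next exit occurs by time $T$ and below 0 with probability $q(y)+o(1)$. It occurs by time $T$ and above $B$ with probability $1-q(y)+o(1)$. The errors are uniform in $y$.*

*Proof.* The exit time has uniformly geometric tails. The law of any fixed number of subsequent levels is uniformly continuous, in total variation, in the starting level and the slope. □

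## 4 DELAYED-CODING ALGORITHMS AND THEIR LOSSES

### 4.1 A lower bound for every encoder

Write $D(u,v)=f(u)-f(v)-f'(v)(u-v)\ge0$.

THEOREM 4.1. **(The Price of Delay)** *Assume (A1) and (A2), and fix $B$. As $N\to\infty$, uniformly over encoders with delay $N$,*

$$\Delta\ge\Big(\Gamma\int_0^Bq(1-q)\psi-o(1)\Big)e_n.$$

*Proof.* Let $X^*,u^*$ attain $\mathrm{OPT}_T$. First-order optimality over the convex feasible set gives

$$\sum_tf(u_t)-\mathrm{OPT}_T\ge\sum_tD(u_t,u_t^*).$$

Fix $m\le t\le T-2n$ and condition on $\xi_1,\dots,\xi_{t+n}$, which determine $u_{t+1}$. Suppose $G$ holds and $J_0=[\alpha^*,\beta^*]$ has positive length.

If the ray of slope $\beta^*$ from $(t,Z(\beta^*))$ first exits below 0, by time $T$, then $u^*_{t+1}\ge\beta^*$. Otherwise Lemma 3.3 with $\vartheta=0$ would give $X_t^*\le Z(\beta^*)$, and Lemma 3.1 would give a contradiction. Symmetrically, an exit of the $\alpha^*$-ray above $B$ forces $u^*_{t+1}\le\alpha^*$. These events are disjoint. By Lemma 3.6 their probabilities are $q+o(1)$ and $1-q+o(1)$, where $q=q(y_0)$.

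Let $\bar u$ be the point of $J_0$ nearest to $u_{t+1}$. The function $D$ increases as either argument moves away from the other. Thus $D(u_{t+1},u^*_{t+1})$ is at least $D(\bar u,\beta^*)$ on the first event and at least $D(\bar u,\alpha^*)$ on the second. Its conditional mean is therefore at least

$$\frac\kappa2\big[q(\beta^*-\bar u)^2+(1-q)(\bar u-\alpha^*)^2\big]-o(\delta_0^2)\ \ge\ \frac\kappa2q(1-q)\delta_0^2-o(\delta_0^2).$$

Apply Theorem 3.5 and average over $t$. □

### 4.2 The hedged sliding-window algorithm

The last inequality is an equality when the chosen slope divides the open interval in the proportion $q$. This suggests the following encoder.

ALGORITHM 1. **(The Hedged Sliding-Window Algorithm)**

**S0** (Initialization) *Let $t=0$.*

**S1** (Window test) *Compute $\alpha,\beta$ from (6), with $x=X_t$ and $L=n$.*

**S2** (Closed window) *If $\alpha>\beta$, let $u_{t+1}$ be the first slope of any plan across the window.*

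**S3** (Open window) *If $\alpha\le\beta$, put $y=X_t+S_n+n\alpha$ and $u_{t+1}=\alpha+q(y)(\beta-\alpha)$.*

**S4** *Encode unit $t+1$, increase $t$ by one, and return to* **S1**.

More generally, a *window encoder* follows S2 in closed windows and chooses some slope in $[\alpha,\beta]$ in open ones. Its slope always begins a plan across the window, because a feasible ray is a plan. By Lemma 3.2, sliding-window coding with any terminal level is a window encoder.

LEMMA 4.2. **(The Sandwich Property)** *For a window encoder, the following hold on $G$. If $J_{-\eta}\ne\emptyset$, its window at time $t$ is open. If that window is open, then $J_{-\eta}\subseteq[\alpha,\beta]\subseteq J_\eta$ and*

$$|X_t-Z(\lambda)|\le\eta-\theta\quad\text{for all }\lambda\in\Lambda. \tag{9}$$

*Proof.* Let $s\in(t-m,t]$. Take a plan from $(s-1,X_{s-1})$ to time $s+n-1$ with first slope $u_s$, and call its second slope $w$. Both $w$ and $u_{s+1}$ begin plans from $(s,X_s)$ that reach time $s+n-1$. If they differ, Lemma 3.2 puts both in $\Lambda$. Hence $|w-u_{s+1}|\le\theta$, and (3) yields (7) with $\vartheta=\theta$.

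If the window is open, then $u_{t+1}\in[\alpha,\beta]\subseteq\Lambda$. Both parts of Lemma 3.3 apply to every $\lambda\in\Lambda$. Since $m(m+1)\theta\le\eta-\theta$, this proves (9), and the inclusions follow.

It remains to prove openness when some $\lambda\in J_{-\eta}$ exists. If $u_{t+1}=\lambda$, both parts of Lemma 3.3 apply, so the ray of slope $\lambda$ from $(t,X_t)$ is feasible. If $u_{t+1}>\lambda$, the second part shows that this ray stays nonnegative. It cannot exceed $B$, by Lemma 3.1 applied to a plan starting with $u_{t+1}$. The remaining case is symmetric. □

### 4.3 Losses of the window algorithms

THEOREM 4.3. **(The Exact Loss of Sliding Windows)** *Assume (A1) and (A2), and fix $B$. Let $h=q$ for Algorithm 1. Let $h=\mathbf 1_{[0,z)}$ for sliding-window coding with a fixed terminal level $z\in[0,B]$. In each case, as $N\to\infty$,*

$$\Delta\sim\Gamma\,(N+1)^{-5/2}\rho^{N+1}\int_0^B\big[q(1-q)+(h-q)^2\big]\psi.$$

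*Thus Algorithm 1 is asymptotically optimal among all encoders with delay $N$. Every fixed terminal level gives the same order with a strictly larger constant.*

*Proof.* Let $V_t(x)$ be the least distortion of units $t+1,\dots,T$ from level $x$, with all complexities known. Put

$$\ell_t=f(u_{t+1})+V_{t+1}(X_{t+1})-V_t(X_t)\ge0.$$

The $\ell_t$ sum to the encoder's distortion minus $\mathrm{OPT}_T$. A path can join any other feasible path in one step, so (2) gives $\ell_t\le Ce^{C|\xi_{t+1}|}+Ce^{C|\xi_{t+2}|}$. We may therefore restrict attention to $m\le t\le T-2n$.

In a closed window $\ell_t=0$, by Lemma 3.2. In an open window the preceding bound gives $\ell_t\le Ce^{C|\alpha|}$. By Lemma 3.4, the complement of $G$ contributes $o(e_n)$ to $E\ell_t$.

Assume now that $G$ holds and the window is open. Write $u=u_{t+1}$, and let $v\in[\alpha,\beta]$ be the first slope of the optimum defining $V_t(X_t)$. For $\lambda\in[\alpha,\beta]$, let $w(\lambda)$ be the first slope of the optimum from $(t+1,X_t+\xi_{t+1}+\lambda)$.

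The convex function $V_{t+1}$ has derivative $-f'(w(\lambda))$ at that level. Indeed, holding the later levels of the optimum fixed gives a smooth upper bound that touches $V_{t+1}$ there. Consequently,

$$D(u,v)\le\ell_t=\int_v^u\big[f'(\lambda)-f'(w(\lambda))\big]\,d\lambda, \tag{10}$$

where the inequality follows from the convexity of $V_{t+1}$ and the optimality of $v$.

The remaining $n-1$ units form an open window from that level. By Lemma 3.2, the ray of slope $w(\lambda)$ from it is feasible through time $t+n$. Thus $w(\lambda)\in\Lambda$. Extended back to time $t$, this ray is within $\theta$ of $X_t$. By (9), $w(\lambda)\in J_\eta$.

Put $d=\delta_\eta-\delta_{-\eta}$. Lemma 4.2 now gives $\alpha-d\le w(\lambda)\le\beta+d$. Hence (10) implies $\ell_t=O(\delta_\eta^2)$ for every $v$. When $v$ is $\alpha$ or $\beta$, it gives the sharper estimate

$$\ell_t=\tfrac\kappa2(u-v)^2+O(d\,\delta_\eta)+o(\delta_\eta^2).$$

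Condition on $\xi_1,\dots,\xi_{t+n}$, and define $y$ as in S3. The terminal levels of the $\alpha$-ray and the $\beta$-ray differ by at most $n\theta=o(1)$. By Lemmas 3.1 and 3.6, when $\alpha<\beta$ we have $v=\beta$ with probability $q(y)+o(1)$ and $v=\alpha$ with probability $1-q(y)+o(1)$. When $\alpha=\beta$ we have $\ell_t=0$. The conditional mean of $\ell_t$ is therefore

$$\frac\kappa2\big[q(y)(\beta-u)^2+(1-q(y))(u-\alpha)^2\big]+O(\delta_\eta^2-\delta_{-\eta}^2)+o(\delta_\eta^2). \tag{11}$$

By Theorem 3.5 with $g=1$, both error terms have expectation $o(e_n)$ on $G$.

Let $\delta=\beta-\alpha$ in open windows and $\delta=0$ in closed ones. By Lemma 4.2, $\delta_{-\eta}\le\delta\le\delta_\eta$ on $G$, and $y-y_\eta=o(1)$ in open windows. Thus Theorem 3.5 also holds with $\delta,y$ in place of $\delta_a,y_a$. Since $\psi$ is a density, bounding above and below by continuous functions extends it to functions $g$ with one jump. The same argument shows that $y$ in a shrinking neighborhood of a fixed point contributes $o(e_n)$.

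Algorithm 1 uses $u=\alpha+h(y)\delta$. By Lemma 3.2, so does sliding-window coding with level $z$, unless $z-n\theta<y<z$. For this $u$, the bracket in (11) equals $\delta^2[q(1-q)+(h-q)^2](y)$. Taking expectations proves the formula. The last claims follow from Theorem 4.1 and $0<q<1$. □

THEOREM 4.4. **(The Loss of Jumping Windows)** *Under (A1) and (A2), for fixed $B$, jumping-window coding has $\Delta=\Theta(1/N)$.*

*Proof.* Over complete windows, this encoder is optimal among paths that equal $B$ at all multiples of $n$. Moving the hindsight optimum to $B$ at those times costs $O(1)$ per window in expectation, by (2). This proves the upper bound.

Conversely, let $t$ be a multiple of $n\ge2$. With fixed positive probability, $\xi_t\in[0,1]$ and $\xi_{t+1}\in[2B+2,2B+3]$. Every feasible path then has $u_t-u_{t+1}\ge1$, with both slopes in a fixed compact set. Lowering $X_t$ from $B$ to 0 saves at least a positive constant. Different window ends affect disjoint pairs of units, so the savings add. □

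### 4.4 Considerations for large buffers

Let $\Theta_B$ be the limit, as $N\to\infty$, of the loss of sliding-window coding with $z=B$ divided by the least loss possible with the same delay.

THEOREM 4.5. **(The Cost of the Full-Buffer Rule)** *Assume (A1) and (A2), with $p$ even and of variance $\sigma^2$. Then $\Theta_B\ge2$ for every $B$. As $B\to\infty$,*

$$1-\rho\sim\frac{\pi^2\sigma^2}{2B^2},\qquad\Theta_B\to\frac{\pi^2}4.$$

*Proof.* Reflection shows that $\lambda_0=0$, $\psi(B-y)=\psi(y)$ and $q(B-y)=1-q(y)$. For $z=B$, the integral in Theorem 4.3 is $\int(1-q)\psi=1/2$. Hence

$$\Theta_B=\Big(2\int q(1-q)\psi\Big)^{-1}\ge2.$$

The eigenvalue estimate is classical [17], and we include the short argument. The operator $K$ is self-adjoint. For $g(x)=\sin(\pi x/B)$ on $[0,B]$, extended by zero,

$$\|g\|^2-\langle g,Kg\rangle=\tfrac12E\|g(\cdot+\xi)-g\|^2\le\tfrac12\sigma^2\|g'\|^2.$$

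So $1-\rho\le\pi^2\sigma^2/(2B^2)$.

Conversely, take $g(x)=\cos(a(x-B/2))$ with $a=\pi/(B+2\sqrt B)$. On $[0,B]$ we have $g\ge c/\sqrt B$ and $Kg\le g\,E\cos(a\xi)+P(|\xi|>\sqrt B)$. Integration against $\psi$ gives the matching bound.

Let $\tau$ be the exit time of a ray of slope 0 from level $y$. By log-concavity, its overshoot is stochastically no larger than $\xi$ conditioned on $\xi>0$. Wald's identities then give, uniformly in $y$,

$$q(y)=1-y/B+O(1/B),\qquad\sigma^2E_y\tau=y(B-y)+O(B).$$

When $y$ has density $\psi$, we have $P(\tau>k)=\rho^k$. Therefore

$$\int q(1-q)\psi=\frac{\sigma^2}{(1-\rho)B^2}+O(1/B)\longrightarrow\frac2{\pi^2}.\qquad\square$$

The exponential factor in the loss thus has time scale $B^2/\sigma^2$. In the Gaussian quadratic case we can also show that shorter delays give no first-order benefit. The proof adapts the cosine function that solves the Brownian problem without look-ahead [6].

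THEOREM 4.6. **(The Short-Delay Property)** *Let $f(u)=u^2$ and let the $\xi_t$ be standard normal. If $B\to\infty$ and $N=o(B^2)$, the least long-run mean distortion with delay $N$ is $(\pi^2+o(1))/B^2$. This value is already attained with $N=0$.*

*Proof.* For the upper bound, choose $X_t$ as the increasing function of $\xi_t$ that makes $X$ the conditioned chain of slope 0. Talagrand's inequality [18] bounds the mean squared displacement of this map by twice the relative entropy with respect to the Gaussian law. Thus

$$Eu_t^2\le2E\ln\frac{\phi(X_t)}{\rho\,\phi(X_{t-1})}.$$

The long-run mean is at most $2\ln(1/\rho)\sim\pi^2/B^2$.

For the lower bound, fix $\varepsilon>0$ and put $a=\pi/(1+4\varepsilon)$. Choose a smooth, compactly supported $\Phi$ equal to $-2\ln\cos(a(y-\frac12))$ on $[-\varepsilon,1+\varepsilon]$. There, $\Phi''/2-\Phi'^2/4=a^2$.

Set $U_t=(X_t+\xi_{t+1}+\dots+\xi_{t+n})/B$. Then $U_{t+1}=U_t+(u_{t+1}+\xi_{t+n+1})/B$, and $\xi_{t+n+1}$ is independent of $(U_t,u_{t+1})$.

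The function $\Psi(y)=E\Phi(y+\xi/B)$ satisfies $\Psi=\Phi+\Phi''/(2B^2)+O(B^{-3})$ and $\Psi'=\Phi'+O(B^{-2})$. Use the bound $\Psi(y+u/B)\ge\Psi(y)+u\Psi'(y)/B-Cu^2/B^2$, add $u^2$, and minimize over $u$. This gives

$$E\big[u_{t+1}^2+\Phi(U_{t+1})-\Phi(U_t)\big]\ge B^{-2}E\big[(\Phi''/2-\Phi'^2/4)(U_t)\big]-O(B^{-3}).$$

By Chebyshev's inequality, $U_t\notin[-\varepsilon,1+\varepsilon]$ with probability at most $n/(\varepsilon B)^2=o(1)$. The right side is therefore $(a^2-o(1))/B^2$. Average over $t$ and let $\varepsilon\to0$. □

## 5 CONCLUSION

For translated D-R relations satisfying (A1) and (A2) and a fixed buffer, the least loss with delay $N$ is asymptotic to $\Gamma\,(N+1)^{-5/2}\rho^{N+1}\int q(1-q)\psi$. Sliding windows achieve this order, while jumping windows are exponentially worse. The optimal constant is reached by changing the sliding-window decision only in docker-free windows, where the two extreme slopes are weighted by the chances of eventual underflow and overflow.

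The error terms of Theorems 4.1 and 4.3 are not claimed to be uniform in $B$, and the loss when $N$ is comparable to $B^2/\sigma^2$ remains undetermined. Discrete rates, correlated complexities and dependent coding are also outside the results.
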